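# Fair Lotteries over Constrained Walrasian Equilibria in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible items are sold under price floors and ceilings, some demand may have to be rationed. Huang, Lou and Wen gave a mechanism that draws lots and finds a constrained Walrasian equilibrium in pseudo-polynomial time. We strengthen their theorem in the same model: unit-demand buyers, quasi-linear profits and integer data. There is always a price vector, and a lottery over constrained Walrasian equilibria at those prices, such that no buyer envies the chances of another. Given the values, both can be computed in strongly polynomial time. If the values are private and reports are sincere, they can be found by an ascending mechanism with pseudo-polynomially many rounds, or by polynomially many demand queries at prices that may also fall. The mechanism accepts priorities as well. With a strict priority order at each item, it can be made weakly group strategyproof instead of envy-free, for any number of buyers and all integer values.

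## 1 Introduction

A price ceiling keeps a resource such as housing affordable, but it also stops the price from deciding who gets the resource. A mechanism for such a market must combine price adjustment with rationing. It should do so quickly, and its rationing should be fair.

Talman and Yang [2008] defined constrained Walrasian equilibria for this setting and designed a dynamic auction for them, which was later shown to reach the core [Andersson et al., 2015]. Huang, Lou and Wen [2014] studied the computation. Their main theorem states that an ascending mechanism, MAPR, finds such an equilibrium. Its running time is polynomial in the numbers of buyers and items and in the total width of the price intervals, so it can be exponential in the input length. MAPR is strategyproof for two buyers but not in general. Its lots can also create envy (Example 1).

Andersson and Svensson [2014] ration by strict priorities and allow preferences that are not quasi-linear. Their rule is group non-manipulable on a domain containing "almost all" profiles, where a finite ascending price sequence implements it [2018]. On the full domain it is manipulable [2016]. Aggarwal et al. [2009] give a polynomial algorithm for a related market with bidder-specific maximum prices. None of these results gives envy-free lotteries. Such lotteries are known in markets without money [Bogomolnaia and Moulin, 2001; Katta and Sethuraman, 2006], with an extension to priorities [Han, 2024].

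Speed alone is easy when the values are known: cap the Walrasian prices at the ceilings and ration the resulting demand. However, this gives the capped items to whoever claims the highest values. Fair rationing is harder because it feeds back into prices. Rationing one item raises the prices of others, and this sends new buyers to the rationed item.

We present a mechanism, FAPR, that resolves this feedback. For $n$ unit-demand buyers, $m$ items, quasi-linear profits and integer data, our contributions are the following.

- **Fairness (Theorem 2).** FAPR returns one price vector and a lottery in which every outcome is a constrained Walrasian equilibrium. Without priorities, the lottery is envy-free in the sense of stochastic dominance. It is also efficient up to one kind of tie, and this exception is unavoidable.
- **Running time (Theorems 1 and 2).** Given the values, the prices and the lottery can be computed in strongly polynomial time. With private values, $O(m^2\log(2+\Delta))$ demand queries per buyer suffice, where $\Delta$ is the width of the widest price interval. The ascending implementation uses the same kind of reports as MAPR and pseudo-polynomially many rounds.
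- **Incentives (Theorem 3).** With suitably encoded strict priorities, no group of buyers can all gain by following false value functions. This holds at every integer profile, including those with ties.

Several ideas come from earlier work. Consuming probability over time is due to Bogomolnaia and Moulin. Our shadow prices combine it with the maximum prices of Aggarwal et al., and are close to Han's division of agents and to the random incomes of Nguyen et al. [2025]. Lemma 3 uses the augmenting method for stable allocations [Baïou and Balinski, 2002; Dean and Munshi, 2010]. Lemma 4 and Theorem 3 adapt counting arguments of Demange and Gale [1985]. In Lemma 5 we keep a density for each coordinate and show that a coarse solution locates at least one coordinate. This is the strategy of a recent algorithm for $\ell_1$-contractions [arXiv:2612.23939]. We prove directly the version needed for our set-valued demands.

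Section 2 gives the model. Section 3 describes fair lotteries by shadow prices, and Section 4 computes these prices. Section 5 presents FAPR and the main theorem. Section 6 treats expected profits and manipulation.

## 2 Preliminaries

The buyers form a set $N=\{1,\dots,n\}$. The set $X$ consists of $m\ge1$ *real* items and a dummy $o$. Item $a$ has an integer floor $l_a$ and an integer ceiling $h_a\ge l_a$, with $l_o=h_o=0$. Put $\Delta=\max_a(h_a-l_a)$. An integer vector $p$ with $l\le p\le h$ is *admissible*.

Buyer $i$ has integer values $u_i(a)$, with $u_i(o)=0$. Her profit from $a$ is $u_i(a)-p_a$. When $p$ is understood, $b\succ_i a$ and $b\succeq_i a$ compare profits.

A *rationing system* $R$ forbids each buyer some real items. The demand $D_i(p,R)$ is the set of her most profitable allowed items. An *allocation* $\pi:N\to X$ gives each real item to at most one buyer. The triple $\langle p,R,\pi\rangle$ is a *constrained Walrasian equilibrium* if:

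1. $p$ is admissible;
2. $\pi(i)\in D_i(p,R)$ for every $i$;
3. every unsold item is at its floor;
4. every item forbidden to someone is sold at its ceiling;
5. a buyer would demand any item forbidden to her if that one prohibition were lifted.

A lottery over allocations has *shares* $x_{ia}=\Pr[\pi(i)=a]$. We write $x_i(Y)=\sum_{a\in Y}x_{ia}$, and call $y_a=\sum_i x_{ia}$ the *load* of a real item $a$. By the Birkhoff–von Neumann theorem, every nonnegative matrix with $x_i(X)=1$ and loads at most 1 is the share matrix of a lottery, which can be listed in polynomial time. Each allocation in that lottery uses only pairs with $x_{ia}>0$ and sells every item of load 1.

At prices $p$, buyer $i$ *does not envy* $j$ if $x_i(Y)\ge x_j(Y)$ for every set $Y=\{a:u_i(a)-p_a\ge v\}$. In particular, the shares of $j$ would not give her a higher expected profit.

An *improving trade* is a sequence $a_1,i_1,a_2,\dots,i_s,a_{s+1}$ with the following properties:

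- $x_{i_ra_r}>0$ and $a_{r+1}\succeq_{i_r}a_r$ for every $r$, with at least one strict preference;
- $a_{s+1}$ is $a_1$, the dummy, or an item of load less than 1.

A *priority table* gives a level $c_{ia}\in\{0,\dots,k-1\}$ to each buyer at each real item, where $k\le n^2$. Smaller levels are better. The model of Huang et al. has *no priorities*, that is, $k=1$. A table is *common* if $c_{ia}$ does not depend on $a$. It is *separating* if $c_{ia}\ne c_{jb}$ for all $a,b$ whenever $i\neq j$. Any strict priority orders, one per item, have a separating table: if $i$ has rank $r\in\{0,\dots,n-1\}$ at $a$, put $c_{ia}=nr+i-1$.

**Example 1.** Items $a,b$ have their prices fixed at 0. Buyers 1 and 2 value them at $(3,2)$, and buyer 3 at $(2,3)$. MAPR draws lots for $a$ between buyers 1 and 2, and then for $b$ between the loser and buyer 3. Buyer 3 gets shares $(0,\frac12)$, worth $\frac32$ to her. Buyer 1 gets $(\frac12,\frac14)$, worth $\frac74$ to buyer 3. So buyer 3 envies buyer 1.

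## 3 Shadow Prices and Clearing Schedules

A *shadow vector* is a real vector $q$ with $q_o=0$ and $l_a\le q_a\le h_a+1$ for real $a$. Buyers will pay $p=\lfloor q\rfloor$. Since values are integers, ranking items by $u_i(a)-q_a$ means ranking them first by profit at $p$, and then by smaller fractional part of $q_a$.

The part of a shadow price above the ceiling acts as rationing. For real $a$, define
$$\lambda_{ia}(q)=k(h_a+1-q_a)-c_{ia},\qquad \tau_{ia}(q)=\min\{1,\max\{0,\lambda_{ia}(q)\}\},$$
and put $\tau_{io}=1$. The *closing time* $\tau_{ia}$ is nonincreasing and $k$-Lipschitz in $q_a$. It equals 1 if $q_a\le h_a$, and 0 if $q_a=h_a+1$.

Item $a$ is *open* to $i$ at time $t\in[0,1)$ if $t<\tau_{ia}(q)$. Let $U_{it}(a,q)$ be $u_i(a)-q_a$ if $a$ is open, and $-\infty$ otherwise.

A *schedule* $\sigma$ consists of step functions $\sigma_i:[0,1)\to X$. Its share $x_{ia}$ is the time that $i$ spends on $a$. Several buyers may use one item at the same time. The schedule is *optimal at* $q$ if $\sigma_i(t)$ always maximizes $U_{it}(\cdot,q)$.

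We call $q$ *feasible* if some schedule optimal at $q$ has all loads at most 1. If in addition $y_a=1$ whenever $q_a>l_a$, then $q$ and that schedule are *clearing*.

**Lemma 1.** *Let $q$ be clearing, with shares $x$. Then $p=\lfloor q\rfloor$ is admissible, and at $p$ the following hold.*

*(a) Every allocation in a lottery with shares $x$ is part of a constrained Walrasian equilibrium.*

*(b) Priorities are respected: if $x_{ia}>0$, $b\succ_i a$ and $x_{jb}>0$, then $c_{jb}\le c_{ib}$.*

*(c) If $c_{ia}\le c_{ja}$ for all real $a$, then $i$ does not envy $j$.*

*(d) If the table is common, every improving trade has a step in which a buyer gives up a real item at its ceiling for an equally profitable item below its ceiling.*

**Proof.** An item with $q_a=h_a+1$ would have load 0 and lie above its floor. So $q_a<h_a+1$, and $p$ is admissible. By considering a time at which $i$ uses $a$, we get
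$$x_{ia}>0\ \text{ and }\ u_i(b)-q_b>u_i(a)-q_a\quad\Longrightarrow\quad\tau_{ib}<\tau_{ia}.\tag{1}$$
The inequality in the premise holds whenever $b\succ_i a$. The conclusion gives $q_b>h_b$, so $b$ is real, $p_b=h_b$ and $y_b=1$.

(a) Given $\pi$, forbid $b$ to $i$ exactly when $b\succ_i\pi(i)$. Conditions 2 and 5 are immediate, and (1) gives condition 4. An unsold real item has load less than 1, so it is at its floor.

(b) By (1), $\lambda_{ib}<1$. Also $\lambda_{jb}>0$. Hence $c_{jb}<c_{ib}+1$.

(c) Let $Y=\{a:u_i(a)-p_a\ge v\}$ be nonempty. Buyer $i$ stays in $Y$ as long as one of its items is open to her. Therefore
$$x_i(Y)=\max_{a\in Y}\tau_{ia}\ \ge\ \max_{a\in Y}\tau_{ja}\ \ge\ x_j(Y).\tag{2}$$

(d) Put $e_a=\max\{0,q_a-h_a\}$. For a fixed buyer, all closing times are given by one nonincreasing function of $e_a$. So the conclusion of (1) implies $e_b>e_a$, and every strict step of a trade increases $e$.

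Since $e_{a_{s+1}}\le e_{a_1}$, some step from $a$ to $b$ has $e_b<e_a$. This step is a tie at $p$, and $a$ is a real item at its ceiling. If $p_b=h_b$, then $e_a$ and $e_b$ are the fractional parts of $q_a$ and $q_b$. Then $b$ is strictly better at $q$, and (1) gives $e_b>e_a$, a contradiction. □

Feasibility can be described by linear systems. A *pattern* specifies, for each buyer $i$:

- one of the ranges $(-\infty,0]$, $[0,1]$, $[1,\infty)$ for each $\lambda_{ia}$, which makes $\tau_{ia}$ affine in $q_a$;
- a linear order $\le_i$ on $X$;
- a set $A_{ib}\subseteq X$ for each $b\in X$.

Its system, in the $d=m+n(m+1)$ variables $(q,x)$, is as follows.

- **(Q1)** $q$ is a shadow vector, each $\lambda_{ia}$ lies in its range, $x\ge0$, $x_i(X)=1$, and all loads are at most 1.
- **(Q2)** $\tau_{ia}\le\tau_{ib}$ whenever $a\le_i b$, and $x_i(\{a:a\le_i b\})\le\tau_{ib}$.
- **(Q3)** $u_i(a)-q_a\ge u_i(b)-q_b$ for $a\in A_{ib}$, and $x_i(A_{ib})\ge\tau_{ib}$.

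The right-hand sides are integers, and the coefficients are integers of absolute value at most $k$.

**Lemma 2.** *(a) If $(q,x)$ solves such a system, then $x$ is the share matrix of a schedule optimal at $q$.*

*(b) Let $\eta\ge0$, and let $\alpha\le\beta$ be shadow vectors with $k(\beta_a-\alpha_a)\le\eta$ for all $a$. Let $\sigma$ have shares $x$ and loads at most $1+\eta$, and suppose that*
$$U_{it}(\sigma_i(t),\alpha)\ge U_{it}(b,\beta)\quad\text{for all } i,t,b.\tag{B1}$$
*Then $\alpha$ and $\beta$ determine a pattern whose constraints $(\alpha,x)$ violates by at most $\eta$ each.*

**Proof.** (a) Sort the items by decreasing $u_i(a)-q_a$, breaking ties by increasing $\tau_{ia}$. Let $i$ use them in this order, for times $x_{ia}$. Suppose $a$ occupies $[t_0,t_1)$ with $t_0<t_1$.

If $b$ is strictly better than $a$, then all of $A_{ib}$ precedes $a$. So $\tau_{ib}\le t_0$, and $b$ is closed. By (Q2), $t_1\le\tau_{ib}$ for some $b$ among $a$ and its predecessors. This $b$ cannot be strictly better, so it ties with $a$, and $t_1\le\tau_{ib}\le\tau_{ia}$. Thus $a$ is a best open item throughout $[t_0,t_1)$.

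(b) Choose the ranges according to $\lambda_{ia}(\alpha)$ and the orders according to $\tau_{ia}(\alpha)$. Put $A_{ib}=\{a:u_i(a)-\alpha_a\ge u_i(b)-\beta_b\}$. Then (Q1) and the first part of (Q3) hold up to $\eta$.

By (B1) with $b=o$, the schedule uses only items open at $\alpha$, so (Q2) holds exactly. Finally, $\sigma_i(t)\in A_{ib}$ for all $t<\tau_{ib}(\beta)$. Hence $x_i(A_{ib})\ge\tau_{ib}(\alpha)-\eta$. □

Taking $\eta=0$ shows that the feasible vectors are exactly the $q$-parts of the solutions of these finitely many systems. Closing all real items gives a feasible vector. We may therefore define, coordinate by coordinate,
$$q^*_a=\min\{q_a: q\text{ is feasible}\}.$$
Each minimum is attained at a vertex of a polytope. By Cramer's rule, $q^*_a$ is rational with denominator at most $H=d!\,k^d$.

## 4 The Least Clearing Vector

We now show that $q^*$ is itself clearing, and we compute it. Put
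$$L=\sum_{a\ne o}(h_a+1-l_a),\qquad \eta=\frac1{2(d+1)!\,H^{d+1}},$$
$$\gamma=\frac\eta L,\qquad\Lambda=\frac{knm}\gamma,\qquad\varepsilon=\frac{\eta}{(m+1)\Lambda}.$$
These numbers have length polynomial in $n$, $m$ and $\log L$, and $\Lambda\ge k$.

We temporarily give each real item a supply that grows slightly with its price, namely $\kappa_a(z)=1+\gamma(z-l_a)\le 1+\eta$. A *bracket* is a triple $(\alpha,\beta,\sigma)$ of shadow vectors $\alpha\le\beta$ and a schedule that satisfies (B1) and, for all real $a$,
$$y_a\le\kappa_a(\beta_a),\tag{B2}$$
$$y_a\ge\kappa_a(\alpha_a)\quad\text{if }\alpha_a>l_a.\tag{B3}$$

Lemma 3 finds a bracket on any grid. Lemma 4 compares two brackets, and Lemma 5 uses this comparison to find a narrow one.

**Lemma 3.** *For each real $a$, let $G_a\subseteq[l_a,h_a+1]$ be a finite rational grid containing both endpoints. In polynomial time one can find a bracket in which $\alpha_a,\beta_a$ are consecutive points of $G_a$, for every real $a$.*

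**Proof.** Cut the time interval of each buyer $i$ at all closing times that arise from grid prices. Each piece becomes a *bidder*, whose mass is its length. The bidder has an *offer* $(a,g)$ for each real $a$ and $g\in G_a$ such that $a$ is open during the piece at shadow price $g$. It also has the offer $(o,0)$. It ranks its offers by $u_i(a)-g$.

For consecutive points $g<g'$ of $G_a$, add a *phantom* bidder of mass $\gamma(g'-g)$. Its only offers are $(a,g)$ and $(o,0)$, in this order. Real item $a$ has capacity $\kappa_a(h_a+1)$ and ranks the offers made to it by decreasing price. Break all ties arbitrarily. Note that no offer to $a$ has price $h_a+1$.

We place the bidders' mass on their offers, starting from zero. An offer is *dead* if its item is full and ranks it no higher than the lowest offer carrying mass. All other offers, including dummy offers, are *live*. We maintain the invariant that an offer carries mass only if all offers that its bidder prefers are dead.

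While some bidder has unplaced mass, start a walk there. From a bidder, go forward along its best live offer. From a full item, go backward along its lowest offer carrying mass. The walk either reaches the dummy or a non-full item, or closes a cycle.

On that path or cycle, add a common amount to the forward offers and subtract it from the backward offers. Stop when a backward offer empties or, for a path, when the first bidder is fully placed or the last item fills.

Full items stay full and receive mass only on live offers. Hence dead offers stay dead, and the invariant is kept. An emptied offer is dead and is never used again. So the number of steps is at most the total number of bidders, items and offers. The steps use only additions, subtractions and comparisons.

At the end, let $\alpha_a$ be the price of the lowest offer carrying mass if $a$ is full, and $l_a$ otherwise. Let $\beta_a$ be the next grid point. Obtain $\sigma$ by dividing each time piece according to its placed mass.

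Suppose $\sigma_i(t)=a$ comes from the offer $(a,g)$. Then $g\ge\alpha_a$, so $U_{it}(a,\alpha)\ge u_i(a)-g$. If $b$ is open at $\beta$, then the offer $(b,\beta_b)$ exists and is live, so $u_i(a)-g\ge u_i(b)-\beta_b$. This is (B1).

The phantoms of $a$ with $g\ge\beta_a$ have live offers, so their whole mass $\gamma(h_a+1-\beta_a)$ lies on $a$. This gives (B2). If $\alpha_a>l_a$, then $a$ is full and carries phantom mass at most $\gamma(h_a+1-\alpha_a)$. This gives (B3). □

**Lemma 4.** *Let $(\alpha,\beta,\sigma)$ be a bracket, and let $(\alpha',\beta',\sigma')$, with $\alpha'\le\beta'$, satisfy (B1) and (B2). Suppose $\theta\ge0$ lies outside $[\alpha_a-\beta'_a,\ \beta_a-\alpha'_a]$ for every real $a$. Then $\alpha_a-\beta'_a\le\Lambda\theta$ for all $a$.*

**Proof.** Let $S=\{a:\alpha_a-\beta'_a>\theta\}$. By the assumption on $\theta$, every $b\notin S$ has $\beta_b-\alpha'_b\le\theta$. This also holds for the dummy.

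Consider a pair $(i,t)$ with $\sigma_i(t)=a\in S$ and $\sigma'_i(t)=b\notin S$. Item $a$ is open at $\alpha$, hence at $\beta'$. So (B1) for $\sigma'$ gives
$$u_i(b)-\beta_b\ \ge\ u_i(b)-\alpha'_b-\theta\ \ge\ u_i(a)-\beta'_a-\theta\ >\ u_i(a)-\alpha_a.$$
By (B1) for $\sigma$, item $b$ must be closed at $\beta$. Thus $b$ is real and $\tau_{ib}(\beta)\le t<\tau_{ib}(\alpha')$. For fixed $i$ and $b$, this interval has length at most $k\theta$.

It follows that the total load of $S$ under $\sigma$ exceeds that under $\sigma'$ by at most $knm\theta$. Every $a\in S$ has $\alpha_a>l_a$. By (B3) and (B2),
$$\gamma\sum_{a\in S}(\alpha_a-\beta'_a)\le\sum_{a\in S}(y_a-y'_a)\le knm\theta.$$
This proves the claim on $S$. Outside $S$ it follows from $\Lambda\ge1$. □

Let $K$ be the least power of two with $K\ge16m$.

> **Algorithm REFINE**
>
> 1. For each real $a$, let the weight function $w_a$ be 1 on $[l_a,h_a+1]$ and 0 elsewhere.
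> 2. Let $G_a$ cut $[l_a,h_a+1]$ into $K$ cells on which $w_a$ has equal integrals.
> 3. Find a bracket $(\alpha,\beta,\sigma)$ by Lemma 3.
> 4. If $\beta_a-\alpha_a\le\varepsilon$ for all $a$, return it.
> 5. Double each $w_a$ on $[\alpha_a,\beta_a]$ and go to step 2.

**Lemma 5.** *REFINE executes step 5 at most $8m\log_2(4\Lambda L/\varepsilon)$ times and runs in polynomial time.*

**Proof.** For the analysis only, take brackets on grids whose mesh tends to zero. Along a subsequence, both of their vectors converge to some $z$.

In an iteration with bracket $(\alpha,\beta,\sigma)$, call a number $\theta$ *covered* if $z_a+\theta\in[\alpha_a,\beta_a]$ for some real $a$. If $\theta>0$ is not covered, then Lemma 4 applies to this bracket and all late members of the subsequence. In the limit, $\alpha_a-z_a\le\Lambda\theta$ for all $a$. Likewise, if $-\theta$ is not covered, exchanging the roles gives $z_a-\beta_a\le\Lambda\theta$ for all $a$.

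Put $\rho=\varepsilon/(4\Lambda)$. We claim that in every iteration that reaches step 5, one of the four intervals
$$(0,\rho],\qquad[-\rho,0),\qquad[\varepsilon/4,\varepsilon/2],\qquad[-\varepsilon/2,-\varepsilon/4]$$
is entirely covered. If neither of the first two is, then $\alpha_a-z_a\le\varepsilon/4$ and $\beta_a-z_a\ge-\varepsilon/4$ for all $a$. Some $a$ has $\beta_a-\alpha_a>\varepsilon$, so $\beta_a-z_a>\varepsilon/2$ or $\alpha_a-z_a<-\varepsilon/2$. This item covers the third or the fourth interval.

After $T$ executions of step 5, one of these intervals, $J$, has been entirely covered at least $T/4$ times. For each $\theta\in J$, some item then has $w_a(z_a+\theta)\ge2^{T/(4m)}$. The length of $J$ is at least $\rho$. On the other hand, each execution multiplies $\int w_a$ by $1+1/K$. Therefore
$$\rho\,2^{T/(4m)}\le\sum_{a\ne o}\int w_a=L(1+1/K)^T\le L\,2^{T/(8m)},$$
which gives the bound on $T$.

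In iteration $t$, the positive weights are powers of two not exceeding $2^t$. If their breakpoints are multiples of $2^{-r}$, then the new grid points are multiples of $2^{-r-t}/K$. So all numbers have polynomial length. □

To remove the dependence on the size of the data, we use the following theorem of Frank and Tardos [1987]. Given $\omega\in\mathbb Z^D$ and a positive integer $M$, one can find in strongly polynomial time a vector $\tilde\omega\in\mathbb Z^D$ with $\|\tilde\omega\|_\infty\le2^{4D^3}M^{D(D+2)}$, such that $\xi\cdot\omega$ and $\xi\cdot\tilde\omega$ have the same sign for every integer vector $\xi$ with $\|\xi\|_1<M$.

**Theorem 1.** *The vector $q^*$ is clearing. It can be computed, together with the shares of a clearing schedule, in strongly polynomial time. If $n\le m$, then $q^*_a=l_a$ for some real $a$.*

**Proof.** *Rounding.* Let $(\alpha,\beta,\sigma)$ be the output of REFINE, with shares $x$. A feasible vector $q'$ and its schedule satisfy (B1) and (B2) with $\alpha'=\beta'=q'$. The $m$ intervals in Lemma 4 then have total length at most $m\varepsilon$, so they miss some $\theta\in[0,(m+1)\varepsilon]$. Hence $\alpha_a\le q'_a+\eta$. As $q'$ was arbitrary, $\alpha_a\le q^*_a+\eta$ for all $a$.

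Let $P$ be the system given by Lemma 2(b), with one more equation for each real $a$: $y_a=1$ if $\alpha_a>l_a$, and $q_a=l_a$ otherwise. By Lemma 2(a), every solution of $P$ is clearing. The point $(\alpha,x)$ violates each constraint of $P$ by at most $\eta$.

For the analysis, append the inequalities $q_a\le q^*_a$, each multiplied by the denominator of $q^*_a$. The enlarged system has integer right-hand sides and integer coefficients of absolute value at most $H$. The point $(\alpha,x)$ violates each of its constraints by at most $H\eta$.

Suppose this system is infeasible, and write its equations as pairs of inequalities. By Farkas' lemma and Cramer's rule, some $d+1$ or fewer inequalities combine to give left side 0 and right side at most $-1$. The multipliers can be taken to be nonnegative integers at most $d!\,H^d$. Evaluating the combination at $(\alpha,x)$ yields
$$1\le(d+1)!\,H^{d+1}\eta=\tfrac12,$$
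a contradiction.

So $P$ has a solution with $q\le q^*$. This $q$ is feasible, hence equal to $q^*$. Thus $q^*$ is clearing, and minimizing $\sum_aq_a$ over $P$ finds it in polynomial time.

If every real item had $\alpha_a>l_a$, then (B3) would give a total load greater than $m$. So if $n\le m$, the system $P$ contains an equation $q_a=l_a$.

*Strongly polynomial time.* Let $\omega$ list the values, floors and ceilings, and put $p=\lfloor q^*\rfloor$. Form a graph on $X$. Join two items if some buyer is indifferent between them at $p$, and join $a$ to $o$ if $p_a\in\{l_a,h_a\}$.

This graph is connected. Indeed, on a component without $o$ we would have $l_a<q^*_a<h_a$. No buyer would be indifferent at $q^*$ between an item inside the component and one outside. Lowering $q^*$ by a small common amount on the component would then change no ranking and no closing time, contrary to minimality.

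Following a spanning tree from $o$, we can therefore write $p_a=\xi_a\cdot\omega$, with $\xi_a$ integral and $\|\xi_a\|_1\le2m$.

Call integer data $\omega'$ *equivalent* to $\omega$ if $\xi\cdot\omega'$ and $\xi\cdot\omega$ have the same sign for all integer $\xi$ with $\|\xi\|_1\le4m+2$. *Transfer* $q^*$ to $\omega'$ by keeping its fractional parts and replacing $p_a$ with $\xi_a\cdot\omega'$. This preserves the signs of $p_a-l_a$, of $p_a-h_a$, and of all differences between two profits of a buyer. These signs and the fractional parts determine the rankings, the closing times, and which shadow prices exceed their floors. So the transferred vector is clearing for $\omega'$, with the same schedule.

It is also the least one. To see this, transfer the least clearing vector of $\omega'$ to $\omega$. The result is at least $q^*$. A comparison between the $a$-th coordinates of these two vectors depends only on their fractional parts and on the sign of an integer combination of norm at most $4m$. So it has the same outcome under $\omega'$. Hence the transfer of $q^*$ is at most the least clearing vector of $\omega'$, and the two are equal.

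The algorithm applies the Frank–Tardos theorem with $M=4m+3$. It solves the resulting equivalent instance, whose length is polynomial in $n$ and $m$, and transfers the answer back. □

**Remark 1.** The first and last assertions of Theorem 1 remain true, for any $k$, if each floor $l_a$ is an arbitrary multiple of $1/k$ below $h_a+1$. Multiply the constraints $q_a\ge l_a$ and $q_a=l_a$ by $k$. The systems are again integral with coefficients at most $k$, and $\alpha$ satisfies these constraints exactly. The rest of the existence proof is unchanged.

In Example 1, $q^*_a=\frac12$ and $q^*_b=\frac13$, so the items close at times $\frac12$ and $\frac23$. Buyers 1 and 2 get shares $(\frac12,\frac16)$, and buyer 3 gets $(0,\frac23)$.

## 5 Mechanism for Fair Allocation under Price Rigidities

The seller does not need to know the values. In each round of the following mechanism, she builds a local economy from the demand reports and solves it by Theorem 1.

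> **FAPR**
>
> **(1)** Set $p:=l$.
>
> **(2)** Announce $p$. Each buyer reports her demand with all items allowed. As long as her latest report contains only real items at their ceilings, these items are also forbidden to her and she reports again. Let $D_i^1,\dots,D_i^{r_i}$ be her reports in this round.
>
> **(3)** Let $\delta_i=0$ if $o\in D_i^{r_i}$, and $\delta_i=1$ otherwise. Form the economy $E_p$ with floors $p$ and the original ceilings and priorities. Its values are $v_i(a)=p_a+r_i-j+\delta_i$ for $a\in D_i^j$, $v_i(a)=p_a-1$ for unreported real $a$, and $v_i(o)=0$.
>
> **(4)** Compute the least clearing vector $q$ of $E_p$. If $\lfloor q\rfloor\ne p$, set $p:=\lfloor q\rfloor$ and go to (2).
>
> **(5)** Find a schedule optimal at $q$ in $E_p$ that has all loads at most 1, and load 1 whenever $q_a$ exceeds the original floor $l_a$. Draw an allocation from a lottery with its shares, and sell at prices $p$.

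Once each buyer's time is cut at her closing times, step (5) is a transportation problem. Let $E$ denote the true economy. The next lemma shows that prices never overshoot and that this transportation problem has a solution.

**Lemma 6.** *Suppose that $p\le q^*$ is admissible and the reports are sincere. Then the vector $q$ in step (4) satisfies $q_a\le\min\{q^*_a,p_a+1\}$ for all $a$. If $\lfloor q\rfloor=p$, then $q=q^*$, and $E$ and $E_p$ have the same optimal schedules at $q$.*

**Proof.** The reports of a buyer are her top indifference classes at $p$. Consider two reported items whose shadow prices exceed their prices in $p$ by less than 1. Both economies rank them in the same way: first by report, then by fractional part.

Put $\hat q_a=\min\{q^*_a,p_a+1\}$, and let $\sigma$ be clearing at $q^*$ in $E$. We show that $\hat q$ is feasible in $E_p$. For this it suffices that, for every $(i,t)$, either $o$ or $\sigma_i(t)$ is a best open item at $\hat q$ in $E_p$.

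Suppose $o$ is not best, and let $b$ be best. Then $v_i(b)-\hat q_b>0$, so $b$ was reported. If $q^*_b\ge p_b+1$, then $p_b<h_b$, because $q^*_b<h_b+1$. In that case $b$ lies in the last report and $v_i(b)-\hat q_b=\delta_i-1\le0$, which is false. Hence $\hat q_b=q^*_b<p_b+1$, and $b$ is open at $q^*$.

For $a=\sigma_i(t)$ it follows that
$$u_i(a)-q^*_a\ge u_i(b)-q^*_b>u_i(b)-p_b-1.$$
Since $q^*_a\ge p_a$, we get $a\succeq_i b$ at $p$, so $a$ was reported. If $q^*_a\ge p_a+1$, then even $a\succ_i b$. Then $a$ lies in a report before the last, so $p_a=h_a$, contrary to $q^*_a<h_a+1$. Thus $\hat q_a=q^*_a<p_a+1$. By the first paragraph, $a$ is also a best open item in $E_p$. So $\hat q$ is feasible there, and $q\le\hat q$.

Now suppose $\lfloor q\rfloor=p$. Each buyer's last report contains the dummy or an item below its ceiling. At $q$, this item is always open and beats every unreported item in both economies. The economies agree on the reported items, so they have the same optimal schedules. Hence $q$ is feasible in $E$, and $q^*\le q\le q^*$. □

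We can now prove the main theorem.

**Theorem 2.** *Consider any economy and priority table as in Section 2. With sincere buyers, FAPR ends at the prices $p^*=\lfloor q^*\rfloor$, with a lottery that has properties (a)–(d) of Lemma 1. In particular, every outcome is a constrained Walrasian equilibrium, and without priorities no buyer envies another. Moreover:*

*(i) Prices never fall, and there are at most $1+\sum_a(p^*_a-l_a)$ rounds. A round takes at most $m+1$ reports per buyer and strongly polynomial time.*

*(ii) Given the values, $p^*$ and such a lottery can be computed in strongly polynomial time.*

*(iii) Without the values, they can be computed in polynomial time from $O(m^2\log(2+\Delta))$ queries $D_i(p,R)$ per buyer. The queried prices are admissible, but need not be ascending.*

**Proof.** Initially $p=l\le q^*$, and Lemma 6 maintains $p\le q^*$. In particular $p$ stays admissible. Since $E_p$ has floors $p$, no price falls, and every round except the last raises some price.

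In the last round, Lemma 6 gives $q=q^*$, and step (5) asks precisely for a clearing schedule of $E$. One exists by Theorem 1, so Lemma 1 applies. The reports of a buyer within a round are disjoint, which completes (i). Part (ii) follows from Theorem 1 and the Birkhoff–von Neumann theorem.

For (iii), fix a buyer $i$. For each real $a$, allow only $a$ and $o$, and perform a binary search on $p_a$. This either reveals $u_i(a)$, or shows that $u_i(a)<l_a$, or shows that $u_i(a)>h_a$. Items of the second kind are never demanded.

For each $a$ of the third kind and each other real $b$, allow only $a$, $b$ and $o$. Since $a$ beats $o$, the answer gives the sign of $u_i(a)-u_i(b)-(p_a-p_b)$. A binary search on $p_a-p_b$ determines this sign at all admissible prices.

The answers form a system of integer difference constraints. A shortest path computation finds an integer solution $u'_i$ with $u'_i(o)=0$. The profiles $u$ and $u'$ give the same demands at every admissible $p$ and every $R$, so FAPR runs identically on them. By Lemma 6, they have the same $q^*$ and the same clearing schedules at $q^*$. Now apply (ii) to $u'$. □

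The dependence on the price range in (i) is necessary for deterministic mechanisms that use demand reports and never lower a price. Take one real item with range $[0,\Delta]$ and two buyers with the same value $v$, where $0<v<\Delta$. The only equilibrium price is $v$, and reports at lower prices do not locate it. So no price can safely be skipped.

When all prices are fixed and the table is common, property (d) excludes all improving trades. With flexible prices, its exception cannot be removed from envy-free lotteries at a single price vector.

**Example 2.** There are two copies of $a$, with price fixed at 0, and two copies of $b$, with prices in $[0,2]$. The values of $(a,b)$ are $(4,3)$ for buyer 1, $(2,3)$ for buyers 2 and 3, and $(1,0)$ for buyers 4 and 5. Consider any envy-free lottery over equilibria at one price vector.

Buyers 1, 4 and 5 strictly rank $a$ first. So both copies of $a$ are always sold, and these three buyers have the same probability $z$ of getting one. The copies of $b$ have equal prices, since otherwise the dearer one would be sold while the cheaper one is forbidden to nobody.

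- If $b$ costs 0, buyers 2 and 3 take both copies. Buyer 1 must then get $a$, so $z=1$. This is impossible.
- If $b$ costs 2, everyone strictly ranks $a$ first and gets it with probability $\frac25$. Buyers 1, 2 and 3 must also buy both copies of $b$. This is impossible, as $\frac65+2>3$.
- If $b$ costs 1, buyers 1, 2 and 3 always hold both copies of $b$ and one copy of $a$. Buyers 4 and 5 share the other, so $z=\frac12$.

Thus, with probability $\frac12$, buyer 1 holds $b$ while buyer 2 or 3 holds $a$. A swap would help buyer 1 and leave her partner indifferent.

## 6 Expected Profits and Strategic Issues

Huang et al. compute expected profits and prices by expanding a search tree over the lots of MAPR. In FAPR the prices are deterministic. By (2), the probability that buyer $i$ earns at least $v$ is
$$\max\{\tau_{ia}(q^*):u_i(a)-p^*_a\ge v\},$$
where the maximum of the empty set is 0. So every buyer's whole profit distribution can be computed in strongly polynomial time.

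As in their paper, a *strategy* is an integer value function according to which a buyer makes all her reports. We first show that separating priorities remove all partial closing.

**Lemma 7.** *If the table is separating, then $kq^*$ is integral. Hence every closing time at $q^*$ is 0 or 1.*

**Proof.** Put $q^-=\lfloor kq^*\rfloor/k$. Then $\lambda_{ia}(q^-)=\lceil\lambda_{ia}(q^*)\rceil$. So at $q^-$, the items open to $i$ at any time are those open to her at time 0 at $q^*$.

Let $D_i$ be her best open items at time 0 at $q^*$. The rounding preserves weak inequalities between profits, so the items of $D_i$ are always best at $q^-$. If some allocation has $\pi(i)\in D_i$ for all $i$, then $q^-$ is feasible, and $q^-=q^*$.

Otherwise, Hall's theorem gives a set $S$ of real items such that $B=\{i:D_i\subseteq S\}$ has more than $|S|$ members. Within one $D_i$, all shadow prices have the same fractional part. After splitting $S$, we may therefore assume that $q^*$ has a single fractional part $\varphi$ on $S$.

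If $a\in S$ and $0<\tau_{ia}(q^*)<1$, then $q^*_a=h_a+\varphi$ and $c_{ia}=\lfloor k(1-\varphi)\rfloor$. Since the table is separating, this happens for at most one buyer. In a schedule optimal at $q^*$, every other member of $B$ spends all her time in $S$, and every member of $B$ spends positive time there. The total load of $S$ then exceeds $|B|-1\ge|S|$, contrary to feasibility. □

**Theorem 3.** *Let the table be separating. Let $(p,\pi)$ be any outcome of FAPR with sincere buyers. Let $(p',\pi')$ be any outcome when a nonempty group $C$ follows arbitrary strategies and the others are sincere. Then some $i\in C$ has*
$$u_i(\pi'(i))-p'_{\pi'(i)}\le u_i(\pi(i))-p_{\pi(i)}.$$

**Proof.** Let $q$ and $q'$ be the least clearing vectors of the true and the reported profile. By Lemma 7, whether an item is open at $q$ or $q'$ does not depend on time. So $\pi$ gives everyone a best open item at $q$. Likewise, $\pi'$ gives everyone an open item at $q'$, and a best one to each buyer outside $C$. Put
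$$W_i=u_i(\pi(i))-q_{\pi(i)},\qquad W'_i=u_i(\pi'(i))-q'_{\pi'(i)},$$
and let $B=\{i:W'_i>W_i\}$ and $S=\pi'(B)$.

Suppose every member of $C$ gains. Each gain is at least 1, so $C\subseteq B$.

If $i\in B$ and $a=\pi'(i)$, then $q'_a<q_a$, since otherwise $a$ would be open to $i$ at $q$ and give her more than $W_i$. So $S$ consists of $|B|$ real items whose shadow prices in $q$ exceed their floors. All of them are sold under $\pi$.

A buyer $j\notin B$ is sincere, so
$$U_{jt}(a,q')\le W'_j\le W_j\quad\text{for all }a\text{ and }t.\tag{3}$$
If $\pi(j)\in S$, then $U_{jt}(\pi(j),q')>W_j$, which contradicts (3). Hence $\pi(B)=S$.

Consider the market with buyers $B$, their true values, real items $S$, and floors $q'$. Keep the ceilings, the priority levels and $k$. The allocation $\pi$ shows that the restriction of $q$ is feasible in this market. By Remark 1, its least clearing vector $q''$ satisfies $q'\le q''\le q$ on $S$, and $q''_a=q'_a<q_a$ for some $a\in S$.

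Extend $q''$ by $q$ outside $S$. Give the buyers in $B$ their clearing schedule from the smaller market, and give each $j\notin B$ the item $\pi(j)$ at all times. All loads are at most 1.

A buyer $i\in B$ always obtains at least $W_i$, because $\pi(i)$ remains open to her and is no dearer. No item outside $S$ offers her more. By (3), no item of $S$ offers a buyer $j\notin B$ more than $W_j$. So the schedule is optimal at $q''$, and $q''$ is feasible in the true economy. This contradicts the minimality of $q$. □

If no priorities are given, the seller can draw an order of the buyers in advance. Its table is both common and separating. This gives strategyproofness for any number of buyers, whatever order is drawn.

She cannot, however, combine strategyproofness with all the guarantees that Theorem 2 gives without priorities. At fixed prices, demand reports reveal only rankings, and (d) amounts to ordinal efficiency. For $n\ge4$ agents with strict rankings of $n$ items, no rule based on rankings is ordinally efficient, strategyproof and treats equals equally [Bogomolnaia and Moulin, 2001].

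## 7 Conclusion

For unit-demand buyers with quasi-linear profits and integer data, price rigidities always admit an envy-free lottery over constrained Walrasian equilibria at a single price vector. The lottery can be computed from the values in strongly polynomial time, or reached by an ascending mechanism. With a separating priority table, the same mechanism is weakly group strategyproof instead.

We have not optimized the degree of the polynomial, and a fast combinatorial algorithm would be useful. Another question is whether the results extend to buyers who demand several items.
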